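# Uniqueness and rank of steady-states for a lossy quantum oscillator with polynomial Lindblad dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a truncated Fock space, a Lindblad equation with a photon loss channel has a unique steady-state. We prove that there is at most one on the untruncated space too, for a single mode with time-independent coefficients, as soon as the Hamiltonian and the total jump rate $\sum_kL_k^\dagger L_k$ are polynomials in $a,a^\dagger$. No condition on degree, confinement, moments or rank is needed. This follows from a classification: an invariant subspace of such an equation is either the whole space or the finite-dimensional kernel of a polynomial in $a$. A steady-state thus has full rank or finite rank. In the first case it attracts every initial state. In both cases it attracts every trajectory that keeps unit trace and bounded mean photon number. When the jump operators are themselves polynomials, finite rank occurs exactly under photon blockade in a displaced frame. Uniqueness persists under polynomial coupling to finitely many oscillators or qudits, each subject to loss and dephasing.

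## I. Introduction

Whether an open quantum system forgets its initial state is a basic question of reservoir engineering. The classical criterion of Davies, Spohn and Frigerio [1–3] asks the jump operators to span a self-adjoint space, which photon loss at zero temperature does not provide. With a Lyapunov function built on the Bures metric, Rouchon and Sarlette [4] showed that photon loss nevertheless forces global convergence, provided the oscillator is truncated and has a full-rank equilibrium. They left two questions open: equilibria of partial rank, and infinite dimension.

Under truncation the rank assumption can be dropped, because $a$ is then a single Jordan block and each of its nonzero invariant subspaces contains the vacuum (Schirmer and Wang [5]). Finite-dimensional criteria are reviewed in [6] and extended to arbitrary time-dependent Hamiltonians in [7]. Uniqueness without truncation is often expected on these grounds, see e.g. [8].

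In infinite dimension, Fagnola and Rebolledo [9] reduced irreducibility to an invariant subspace problem for unbounded operators. This problem has been treated for quadratic generators [10, 11]. Nonlinear generators have been handled in particular families, through exact solutions [12] or through photon-number estimates for multi-photon dissipation [13–15].

Two obstacles stand in the way of a general statement. First, the untruncated $a$ has many invariant subspaces (see [16] for related questions). Smooth wavefunctions supported in $x>0$, and those supported in $x<0$, form two orthogonal spaces preserved by *every* polynomial in $a,a^\dagger$. Algebra alone therefore cannot rule out bistability. Second, moment bounds are unavailable in general. With loss rate $\kappa$ and the additional channel $\sqrt\gamma\,(a^2-a^{\dagger2})/2$, the equation for $\langle x^{2k}\rangle$ has growth rate $2\gamma k^2-\kappa k$, which is positive for large $k$ however small $\gamma>0$ is.

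*Here we determine all possible invariant subspaces of a single lossy mode whose Hamiltonian and total jump rate are time-independent polynomials: apart from the whole space, only the finite-dimensional spaces $\ker\pi(a)$ can occur.* For this class, this answers both questions of [4] at once. There is no exact bistability, and no steady-state of infinite but partial rank. The only obstruction to convergence is escape to high energy. We do not decide whether a steady-state exists, a question that is undecidable for general multimode polynomial equations [17], and we give no convergence rate.

The main new ingredient is a bound on the number of approximate null vectors of $a+\varepsilon G$, where $G$ generates the evolution between jumps. It comes from a finiteness theorem for the Weyl algebra, and it takes the place of moment estimates.

Section II fixes the model and Section III proves this bound. Section IV classifies the invariant subspaces. Section V draws the consequences for convergence, photon blockade, cat reservoirs and coupled systems.

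## II. Dynamics of a lossy oscillator

Let $\mathcal H$ have the orthonormal Fock basis $|0\rangle,|1\rangle,\dots$, and let $\mathcal D$ be the space of finite combinations of these vectors. Write $N=a^\dagger a$, and let $\mathcal H^s$ be the domain of $N^{s/2}$. The common domain of $a$ and $a^\dagger$ is $\mathcal H^1$. It carries the norm
$$\|\psi\|_1^2=\|a^\dagger\psi\|^2=\|a\psi\|^2+\|\psi\|^2$$
and embeds compactly in $\mathcal H$.

In the Bargmann representation, $a=d/dz$, $a^\dagger=z$, and the coherent states are the multiples of $e^{wz}$, $w\in\mathbb C$. They span a dense subspace, and no two of them are orthogonal. For a nonzero scalar polynomial $\pi$, the space $\ker\pi(a)$ has dimension $\deg\pi$. A basis is given by the $z^ie^{wz}$, with $w$ a root of $\pi$ and $i$ less than its multiplicity.

A polynomial in $a,a^\dagger$ of degree $d$ maps $\mathcal H^{s+d}$ to $\mathcal H^s$. It changes the photon number by at most $d$, so its matrix acts on arbitrary sequences.

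We study
$$\tfrac{d}{dt}\rho=-i[H,\rho]+\sum_{k\ge0}\Big(L_k\rho L_k^\dagger-\tfrac12L_k^\dagger L_k\rho-\tfrac12\rho L_k^\dagger L_k\Big),\qquad L_0=\sqrt\kappa\,a,\quad\kappa>0. \tag{1}$$
The equation is called *polynomial* if the symmetric forms $H$ and $\sum_kL_k^\dagger L_k$ on $\mathcal D$ are given by polynomials in $a,a^\dagger$. The individual $L_k$ need not be polynomials. Set
$$G_0=-iH-\tfrac12\sum_kL_k^\dagger L_k .$$
Such an operator may require a boundary condition at infinite energy. We allow any that is compatible with the Lindblad form.

**Definition II.1:** *A realization of (1) consists of a generator $G$ of a contraction semigroup on $\mathcal H$, and of extensions of the $L_k$ to its domain $D(G)$, such that $\mathcal D\subset D(G)\subset\mathcal H^1$, $G$ acts by the matrix of $G_0$, $L_0=\sqrt\kappa\,a$, and*
$$2\operatorname{Re}\langle\psi,G\psi\rangle+\sum_k\|L_k\psi\|^2\le0\qquad\text{for }\psi\in D(G). \tag{2}$$

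If the closure of $G_0$ is a generator, as is usually assumed, it gives the only realization. In any case a realization exists. Indeed, let $\mathcal E\subset\mathcal H^1$ be the completion of $\mathcal D$ for $\|\psi\|^2+\frac12\sum_k\|L_k\psi\|^2$, with Riesz map $J:\mathcal E\to\mathcal E'$. The operator $T=J^{-1}(-iH)$ on $\mathcal D$ is skew-symmetric in $\mathcal E$, so it has an m-dissipative extension $\tilde T\subset-T^*$ [18]. Take for $1-G$ the restriction of $J(1-\tilde T)$ to the vectors that it maps into $\mathcal H$.

A realization defines the minimal semigroup $\Phi_t$ of Davies [19]. This is a strongly continuous semigroup of completely positive, trace non-increasing maps on trace-class operators. Writing $[\psi]=|\psi\rangle\langle\psi|$, it is obtained by iterating
$$\Phi_t[\psi]=[e^{tG}\psi]+\sum_k\int_0^t\Phi_{t-s}[L_ke^{sG}\psi]\,ds,\qquad\psi\in D(G). \tag{3}$$
A *steady-state* is a density operator fixed by all $\Phi_t$. It has *full rank* if its kernel is zero. A closed subspace $M$ is *invariant* if states supported in $M$ remain supported in $M$. The following fact is standard [9].

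**Lemma II.2:** *The support of a steady-state is invariant. Every invariant subspace $M$ satisfies $e^{tG}M\subset M$ and $L_k(M\cap D(G))\subset M$ for all $t\ge0$ and all $k$.*

<u>Proof:</u> Let $Q$ project onto the kernel of a steady-state $\rho_\infty$. Then $\operatorname{Tr}(\rho_\infty\Phi_t^*(Q))=0$, so the positive operator $\Phi_t^*(Q)$ vanishes on the support of $\rho_\infty$. This is the first claim.

For invariant $M$, the inequality $\Phi_t[\psi]\ge[e^{tG}\psi]$ gives $e^{tG}M\subset M$. If $\psi\in M\cap D(G)$, each integrand in (3) is positive and continuous in $s$, hence supported in $M$. Take $s=t$ and let $t\to0$. $\square$

## III. Estimates away from finitely many Fock levels

Sections III and IV use only the following properties.

**Assumption (G):** *$G_0$ is a polynomial in $a,a^\dagger$, of degree $d$. The operator $G$ generates a contraction semigroup, acts by the matrix of $G_0$, and satisfies $\mathcal D\subset D(G)\subset\mathcal H^1$ and*
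$$\tfrac\kappa2\|a\psi\|^2\le-\operatorname{Re}\langle\psi,G\psi\rangle\qquad\text{for }\psi\in D(G). \tag{4}$$

Then $d\ge2$, and $\mathcal H^d\subset D(G)$ because $G$ is closed. Moreover $\|a\psi\|^2\le\frac2\kappa\|\psi\|\,\|G\psi\|$, so $D(G)$ with its graph norm embeds compactly in $\mathcal H^1$. We write $\psi_{\le n}$ and $\psi_{>n}$ for the parts of $\psi$ with at most $n$ and more than $n$ photons.

Vectors in $D(G^j)$ need not decay fast. At any given scale, however, the obstruction has bounded dimension.

**Lemma III.1:** *Let $j,n\ge1$ and $\psi\in D(G^j)$. If $\psi,G\psi,\dots,G^{j-1}\psi$ have no component on the Fock levels in $(n-d,n+d]$, then*
$$\|\psi_{>n}\|\le\big(\tfrac{2}{\kappa n}\big)^j\,\|G^j\psi\|.$$

<u>Proof:</u> If $\phi\in D(G)$ has no component on these levels, then $\phi_{>n}\in D(G)$ and $G(\phi_{>n})=(G\phi)_{>n}$. By (4), $\|(G\phi)_{>n}\|\ge\frac{\kappa n}2\|\phi_{>n}\|$. Apply this $j$ times. $\square$

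The second estimate rests on a theorem of McConnell and Robson [20]. Let $W$ be the algebra generated by $a,a^\dagger$, with $[a,a^\dagger]=1$, over a field of characteristic zero. Then
$$\dim W/(yW+Wy')<\infty\qquad\text{for all nonzero }y,y'\in W. \tag{5}$$
This quotient is $\operatorname{Ext}^1_W(W/y'W,\,W/yW)$, so (5) is the finiteness of Ext between holonomic modules in one variable.

**Proposition III.2:** *Let $Y_\varepsilon=a+\varepsilon G$. There are positive integers $m$ and $c_0$ with the following property. For every small enough $\varepsilon>0$, there is a set $J_\varepsilon$ of at most $m$ Fock levels such that*
$$\|Y_\varepsilon\psi\|\ge\varepsilon^{c_0}\|\psi\|$$
*for all $\psi\in D(G)$ with no component on $J_\varepsilon$.*

<u>Proof:</u> Apply (5) over the field $\mathbb C(\varepsilon)$ to $Y^\dagger=a^\dagger+\varepsilon G_0^\dagger$ and $Y=a+\varepsilon G_0$. The powers of $N$ are linearly dependent in the quotient. Clearing denominators gives
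$$p(\varepsilon,N)=Y^\dagger X+X'Y,$$
where $p$ is a nonzero scalar polynomial and $X,X'$ are polynomials in $\varepsilon,a,a^\dagger$. The adjoint identity has the same form, so we may take $p$ real. For $\psi\in\mathcal D$ it follows that
$$|\langle\psi,p(\varepsilon,N)\psi\rangle|\le\|Y_\varepsilon\psi\|\,\big(\|X\psi\|+\|X'^\dagger\psi\|\big). \tag{6}$$

Let $\delta$ be the degree of $p$ in its second variable. For small $\varepsilon$, the corresponding leading coefficient has modulus at least $\varepsilon^c$, with $c$ fixed. Mark on the real line the real parts of the $\delta$ roots of $p(\varepsilon,\cdot)$, and also the point $n_\varepsilon=16/(\kappa\varepsilon)^2$. Let $J_\varepsilon$ consist of the levels at distance at most $d$ from a marked point. There are at most $m=(\delta+1)(2d+1)$ of them.

The marked points cut the line into open intervals $I$. A vector $\psi$ as in the statement splits accordingly as $\sum_I\psi_I$. All the pieces but one are finitely supported, so all belong to $D(G)$. Each $Y_\varepsilon\psi_I$ is still supported in $I$. By orthogonality, it suffices to prove the inequality for each piece.

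Suppose $I$ lies to the left of $n_\varepsilon$. On the support of $\psi_I$, the polynomial $p(\varepsilon,\cdot)$ has constant sign and modulus at least $\varepsilon^c$. Then (6) gives $\varepsilon^c\|\psi_I\|\le Cn_\varepsilon^C\|Y_\varepsilon\psi_I\|$, with $C$ independent of $\varepsilon$.

Suppose $I$ lies to the right of $n_\varepsilon$. Then $\frac{\varepsilon\kappa}2\|a\psi_I\|\ge2\|\psi_I\|$, and (4) gives
$$-\operatorname{Re}\langle\psi_I,Y_\varepsilon\psi_I\rangle\ge\tfrac{\varepsilon\kappa}2\|a\psi_I\|^2-\|a\psi_I\|\,\|\psi_I\|\ge\|a\psi_I\|\,\|\psi_I\|\ge\|\psi_I\|^2 .$$
A large enough $c_0$ covers both cases. $\square$

## IV. Invariant subspaces under photon loss

We keep Assumption (G) and fix a closed subspace $M$ such that
$$e^{tG}M\subset M\quad(t\ge0),\qquad a\big(M\cap D(G)\big)\subset M. \tag{7}$$
Let $P$ be the orthogonal projection onto $M$, and $Q=1-P$. The restriction of $G$ to $M\cap D(G)$ generates a contraction semigroup on $M$. Hence $1-G$ maps $M\cap D(G)$ onto $M$, and each $M\cap D(G^j)$ is dense in $M$.

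Let $\mathcal V$ be the closure of $M\cap D(G)$ in $\mathcal H^1$, and let $A:\mathcal V\to M$ be the restriction of $a$. It is a closed, densely defined operator in $M$. Since $\mathcal V$ embeds compactly in $M$, it has closed range and finite-dimensional kernel.

The aim is to show that $A$ satisfies the canonical commutation relation up to finite rank. This takes three steps.

**Proposition IV.1:** *The range of $A$ has finite codimension in $M$. Consequently the operators $A-w$, $w\in\mathbb C$, are Fredholm and all have the same index.*

<u>Proof:</u> Take $m,c_0$ from Proposition III.2, and set $l=2(c_0+2)$ and $j=d(c_0+2)$. Suppose the codimension is infinite. By density, $M\cap D(G^j)$ then contains a subspace $U$ with
$$2dj+2m<\dim U<\infty,\qquad U\cap A\mathcal V=\{0\}.$$
For $g\in U$ we compare two solutions of $Y_\varepsilon u=g$.

The first is exact and lies in $M$. The map $Y_\varepsilon:M\cap D(G)\to M$ is a compact perturbation of the isomorphism $\varepsilon(G-1)$, so it has index zero. Its kernel has dimension at most $m$ by Proposition III.2, so its range has codimension at most $m$. Choose a linear right inverse $g\mapsto u_\varepsilon(g)$ on this range.

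The second is approximate and explicit. Put $S=a^\dagger(N+1)^{-1}$, so that $aS=1$ and $\|S\|\le1$. With $n=\lceil\varepsilon^{-1/d}\rceil$, let
$$x_\varepsilon(g)=S\sum_{i=0}^{l-1}(-\varepsilon G_0S)^i\,g_{\le n}\ \in\mathcal D .$$
For small $\varepsilon$, all the vectors involved have at most $2n$ photons. On such vectors $\varepsilon G_0S$ has norm $O(\varepsilon n^{d/2})=O(\varepsilon^{1/2})$. Since $Y_\varepsilon S=1+\varepsilon G_0S$, for unit $g$ we get
$$Y_\varepsilon x_\varepsilon(g)=g_{\le n}+O(\varepsilon^{c_0+2}),\qquad a\,x_\varepsilon(g)=g_{\le n}+O(\varepsilon^{1/2}). \tag{8}$$

Now choose a unit vector $g_\varepsilon\in U$ such that:

- $g_\varepsilon$ satisfies the hypothesis of Lemma III.1 (at most $2dj$ linear conditions);
- $u_\varepsilon(g_\varepsilon)$ is defined (at most $m$ conditions);
- $v=u_\varepsilon(g_\varepsilon)-x_\varepsilon(g_\varepsilon)$ has no component on $J_\varepsilon$ (at most $m$ conditions).

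As $U$ is fixed and finite-dimensional, Lemma III.1 gives $\|(g_\varepsilon)_{>n}\|=O(\varepsilon^{c_0+2})$. Thus $\|Y_\varepsilon v\|=O(\varepsilon^{c_0+2})$ by (8), and $\|v\|=O(\varepsilon^2)$ by Proposition III.2. By (4),
$$\tfrac{\varepsilon\kappa}2\|av\|^2\le\|v\|\big(\|Y_\varepsilon v\|+\|av\|\big),$$
so $\|av\|=O(\varepsilon)$. With (8), this shows that $\|Au_\varepsilon(g_\varepsilon)-g_\varepsilon\|\to0$. But the unit sphere of $U$ is compact and disjoint from the closed space $A\mathcal V$, a contradiction.

The last claim holds because $A-w$ is a compact perturbation of $A:\mathcal V\to M$. $\square$

For the second step, write in normal order
$$G_0=\sum_{i=0}^r a^{\dagger i}\,g_i(a),\qquad q:=g_r\ne0. \tag{9}$$
Here $r\ge1$. Otherwise $\langle n|G_0|n\rangle$ would not depend on $n$, contrary to (4).

**Proposition IV.2:** *For some $s$, the operator $a^\dagger q(a)$ maps $M\cap\mathcal H^s$ into $M$. The map $Qa^\dagger:\mathcal V\to M^\perp$ extends to a bounded operator $B:M\to M^\perp$ of finite rank.*

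<u>Proof:</u> The polynomials that map $M\cap\mathcal H^s$ into $M$ for some $s$ form an algebra, which contains $1$, $a$ and $G_0$. Commuting $G_0$ with $a$ a total of $r-1$ times gives $r!\,a^\dagger q(a)+(r-1)!\,g_{r-1}(a)$. This proves the first claim.

Let $\mathcal V_i=D(A^i)\subset M\cap\mathcal H^i$, with its graph norm. The map $A-w:\mathcal V_{i+1}\to\mathcal V_i$ has range $\mathcal V_i\cap(A-w)\mathcal V$, so it is Fredholm by Proposition IV.1.

A dense subspace meets every closed subspace of finite codimension in a dense subset of the latter [21]. Therefore its preimage under a Fredholm map is dense. Since $\mathcal V_1$ is dense in $\mathcal V_0=M$ and $\mathcal V_{i+2}=A^{-1}\mathcal V_{i+1}$, induction shows that $\mathcal V_{i+1}$ is dense in $\mathcal V_i$ for every $i$.

Let $e=\deg q$. The space $M'=q(A)\mathcal V_e$ is closed and of finite codimension in $M$. Any $g\in\mathcal V\cap M'$ can be written $q(A)u$ with $u\in\mathcal V_{e+1}$. Approximate $u$ in $\mathcal V_{e+1}$ by vectors of $\mathcal V_s$ with $s$ large. The first claim then gives $Qa^\dagger g=0$. Hence $Qa^\dagger$ factors through the finite-dimensional Hilbert space $M/M'$, which proves the second claim. $\square$

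The wavefunctions supported on a half-line, with a Dirichlet condition, also satisfy the conclusions reached so far. The third step excludes them. It starts with a duality argument of the kind introduced by Lions [22].

**Proposition IV.3:** *The adjoint $A^*$ has domain $\mathcal V$, and*
$$\|A^*g\|^2=\|Ag\|^2+\|g\|^2-\|Bg\|^2\qquad\text{for }g\in\mathcal V. \tag{10}$$

<u>Proof:</u> We first show that $P\mathcal D\subset\mathcal V$. For $f\in M$, set
$$\|f\|_*=\sup\{|\langle v,f\rangle|:\ v\in\mathcal V,\ \|v\|_1\le1\}.$$
Write $f=(1-G)v$ with $v\in M\cap D(G)$. By (4), $\operatorname{Re}\langle v,f\rangle\ge\min(1,\kappa/2)\,\|v\|_1^2$, so $\|v\|_1\le C\|f\|_*$. For $\phi\in\mathcal D$ we obtain
$$|\langle P\phi,f\rangle|=|\langle(1-G_0^\dagger)\phi,v\rangle|\le C_\phi\|f\|_* .$$
Since $\mathcal V$ is reflexive, this functional of $f$ is represented by a vector of $\mathcal V$. Thus $P\phi\in\mathcal V$.

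Let $A'=Pa^\dagger$ with domain $\mathcal V$. Then $A'\subset A^*$ and
$$\|A'g\|^2=\|g\|_1^2-\|Bg\|^2. \tag{11}$$
As $B$ is bounded, $A'$ is closed. For $\phi\in\mathcal D$ and $v\in\mathcal V$ we have $\langle Av,P\phi\rangle=\langle v,a^\dagger\phi\rangle$, whence
$$A'P\phi=Pa^\dagger\phi. \tag{12}$$
By (11) and (12), $\|P\phi\|_1^2\le\|\phi\|_1^2+\|B\|^2\|\phi\|^2$. Therefore $P$ maps all of $\mathcal H^1$ into $\mathcal V$.

Finally, let $g\in D(A'^*)$. By (12), $|\langle g,a^\dagger\phi\rangle|\le\|A'^*g\|\,\|\phi\|$ for all $\phi\in\mathcal D$. So $g\in\mathcal H^1$, and $g=Pg\in\mathcal V$. This shows $A'^*=A$, hence $A^*=A'$, and (10) is (11). $\square$

We can now prove the main result. The last step converts the trace of a self-commutator into an index, in the spirit of [23].

**Theorem IV.4:** *Under Assumption (G), let $M$ be a closed subspace satisfying (7). Then either $M=\mathcal H$, or $M=\ker\pi(a)$ for a nonzero polynomial $\pi$ whose roots are all roots of the polynomial $q$ in (9). In particular, this holds for every invariant subspace of every realization of a polynomial equation (1).*

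<u>Proof:</u> Suppose $\dim M=\infty$. The operators $A^*A$ and $AA^*$ both have form domain $\mathcal V$, hence compact resolvent. Let $\mu_1\le\mu_2\le\dots$ and $\nu_1\le\nu_2\le\dots$ be their respective eigenvalues. Sum (10) over the first $n$ eigenvectors of $AA^*$. By Ky Fan's minimum principle,
$$\sum_{i\le n}\nu_i\ \ge\ \sum_{i\le n}\mu_i+n-\operatorname{Tr}B^*B. \tag{13}$$
The two operators have the same nonzero eigenvalues, with multiplicity. If $\dim\ker A\le\dim\ker A^*$, we would have $\nu_i\le\mu_i$ for all $i$, contradicting (13) for large $n$. So $A$ has positive index. By Proposition IV.1, $A-w$ then has a nonzero kernel for every $w$. Thus $M$ contains all coherent states, and $M=\mathcal H$.

Suppose $\dim M<\infty$. Then $M\subset D(G)$ and $aM\subset M$. If $\pi$ is the characteristic polynomial of $a$ on $M$, then $M\subset\ker\pi(a)$, and the dimensions agree. Let $w$ be a root of $\pi$ of multiplicity $n$. By Proposition IV.2, $M$ contains
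$$a^\dagger q(a)\,z^{n-1}e^{wz}=\big(q(w)z^n+\text{lower powers}\big)e^{wz},$$
so $q(w)=0$.

The last assertion follows from (2) and Lemma II.2. $\square$

## V. Application: steady-states of engineered reservoirs

### A. Convergence analysis

The passage from invariant subspaces to convergence is general. Its finite-dimensional counterpart is in [5].

**Lemma V.1:** *Let $\Phi_t$ be a strongly continuous semigroup of completely positive, trace non-increasing maps on the trace-class operators of a separable Hilbert space. Suppose that no two nonzero invariant subspaces are orthogonal. Then:*

*(a) there is at most one steady-state;*

*(b) every trajectory of density operators that keeps unit trace and is relatively compact in trace norm converges to a steady-state;*

*(c) a steady-state of full rank attracts every density operator in trace norm.*

<u>Proof:</u> Let $\Psi$ be positive and trace non-increasing, and let $X=X_+-X_-$ be a self-adjoint fixed point. Then $X=\Psi X_+-\Psi X_-$ is a decomposition into positive operators of total trace at most $\operatorname{Tr}|X|$. Only the Jordan decomposition has this property, so $X_+$ and $X_-$ are fixed.

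For the difference of two distinct steady-states, this would produce two steady-states with orthogonal supports. That proves (a). It also shows that every nonzero fixed operator is a multiple of the steady-state.

Next suppose $\Phi_tX=e^{i\omega t}X$ with $X\ne0$ and $\omega\ne0$ real. Apply the same observation to
$$\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix},$$
with $\Psi$ equal to $\mathrm{id}\otimes\Phi_t$ followed by conjugation with $\operatorname{diag}(e^{-i\omega t},1)$. It shows that $|X|$ and $|X^\dagger|$ are fixed. They have the same trace, so they are equal by (a). Thus $X$ is normal, with eigenvalues $r_ie^{i\theta_i}$, where $r_1>0$. The function
$$f(t)=\operatorname{Tr}|\Phi_t(X+X^\dagger)|=2\sum_ir_i\,|\cos(\omega t+\theta_i)|$$
is periodic and non-increasing, hence constant. At a time $t_0>0$ with $\cos(\omega t_0+\theta_1)=0$, however,
$$f(t_0+h)+f(t_0-h)\ge2f(t_0)\cos\omega h+4r_1|\sin\omega h| .$$
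This is impossible for a constant function and small $h\neq0$. So no such $X$ exists.

We now use the Jacobs–de Leeuw–Glicksberg theorem [24, Theorem V.2.14]. It says that if all orbits of a strongly continuous semigroup are relatively compact, then each vector is the sum of one whose orbit tends to zero and one in the closed span of the eigenvectors with unimodular eigenvalues. Applied to the closed space of operators with relatively compact orbit, it gives (b).

For (c), the set $\{X:0\le X\le C\rho_\infty\}$ is compact in trace norm and preserved by $\Phi_t$. Traces are conserved on it, because neither $\operatorname{Tr}\Phi_tX$ nor $\operatorname{Tr}\Phi_t(C\rho_\infty-X)$ can increase. So (b) applies to every density operator in such a set. These are dense when $\rho_\infty$ has full rank, and the $\Phi_t$ are contractions. $\square$

**Theorem V.2:** *Any realization of a polynomial equation (1) has at most one steady-state $\rho_\infty$. If it exists, then:*

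- *either it has full rank and attracts every density operator in trace norm;*
- *or it has finite rank and its support is of the form $\ker\pi(a)$.*

*If some trajectory $\rho(t)$ keeps unit trace and satisfies $\sup_t\operatorname{Tr}(N\rho(t))<\infty$, then $\rho_\infty$ exists and $\rho(t)\to\rho_\infty$ in trace norm.*

<u>Proof:</u> By Theorem IV.4, every nonzero invariant subspace contains a coherent state, so no two of them are orthogonal. A set of density operators with bounded mean photon number is relatively compact in trace norm. Apply Lemma V.1, and apply Theorem IV.4 to the support of $\rho_\infty$. $\square$

Some condition on the trajectory is necessary in the finite-rank case. Take $H=0$ and $L_1=\sum_n\sqrt{\gamma n}\,|n+1\rangle\langle n|$ with $\gamma>\kappa$. The vacuum is steady and the populations follow a linear birth–death chain. Started from one photon, this chain escapes to infinity with probability $1-\kappa/\gamma$.

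### B. Photon blockade and cat reservoirs

The space $\ker(a-w)^n$ is spanned by the first $n$ Fock states displaced by $w$. We say that (1) has a *photon blockade* if $G_0$ and all the $L_k$ map such a space into itself, for some $w\in\mathbb C$ and $n\ge1$. An example, with $w=0$, is photon loss together with $H=a^\dagger(N-n+1)+\text{h.c.}$ [12, 25]. For polynomial channels there is no other source of partial rank.

**Corollary V.3:** *Consider a realization of a polynomial equation (1) in which every $L_k$ is a polynomial. If there is a photon blockade, the steady-state exists and its support is of the form $\ker(a-w)^n$ with $q(w)=0$. Otherwise the only invariant subspaces are $\{0\}$ and $\mathcal H$.*

<u>Proof:</u> By continuity from $\mathcal D$, inequality (2) is an equality on $\mathcal H^d$. A blockaded space therefore carries a finite-dimensional, trace-preserving restriction of $\Phi_t$, which has a steady-state. Its support is an $a$-invariant subspace of $\ker(a-w)^n$, so it has the same form, and $q(w)=0$ by Theorem IV.4.

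Conversely, let $\ker\pi(a)\neq\{0\}$ be invariant and let $w$ be a root of $\pi$. Every polynomial preserves $\mathbb C[z]e^{wz}$. The intersection of this space with $\ker\pi(a)$ is thus a blockaded space. $\square$

As a first example, take the two-photon cat model
$$H=K(a^2-\alpha^2)^\dagger(a^2-\alpha^2)+\Delta N,\qquad L_1=\sqrt{\kappa_2}\,(a^2-\alpha^2),$$
with $\alpha\ne0$ and $c=\kappa_2/2+iK\ne0$. The roots of $q$ are $w=\pm\alpha$. For these values, the coefficient of $z^ne^{wz}$ in $G_0(z^{n-1}e^{wz})$ is
$$-w\,\big(2c(n-1)+\kappa/2+i\Delta\big).$$
It never vanishes, since the bracket has positive real part. So there is no blockade, and any steady-state has full rank and is globally attractive.

As a second example, take the cat reservoir studied in [4]:
$$H=i\beta(a^\dagger-a),\qquad L_1=\sqrt{\kappa_c}\,e^{i\pi N}a,\qquad\beta,\kappa_c>0 .$$
The operator $L_1$ is not a polynomial, but $L_1^\dagger L_1=\kappa_cN$ is. The truncation used in [4] can thus be removed.

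**Corollary V.4:** *On the untruncated space, this reservoir has a full-rank steady-state that attracts every density operator.*

<u>Proof:</u> The only root of $q$ is $\alpha_c=2\beta/(\kappa+\kappa_c)$. A proper nonzero invariant subspace would be $\ker(a-\alpha_c)^n$. But $L_1$ sends $e^{\alpha_cz}$ to a nonzero multiple of $e^{-\alpha_cz}$, so there is none.

Between jumps, a coherent state stays coherent and its amplitude follows $\dot w=\beta-(\kappa+\kappa_c)w/2$. A jump keeps or reverses this amplitude. Starting from the vacuum, the amplitude thus stays in $[-\alpha_c,\alpha_c]$ and the jump rate is bounded. This trajectory keeps unit trace and bounded mean photon number, so Theorem V.2 applies. $\square$

### C. Coupling to auxiliary systems

Let $\mathcal K$ be the tensor product of finitely many auxiliary oscillators, each truncated or not, with annihilation operators $b_i$ and number operators $N_i$. A qubit is a two-level truncation. Let $|j\rangle$ be the product Fock basis of $\mathcal K$, and write $f=\sum_jf_j\otimes|j\rangle$ for $f\in\mathcal H\otimes\mathcal K$. Realizations are defined as before with respect to the product basis, with $a,b_i,N_i$ defined on $D(G)$ and keeping their usual meaning there.

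**Theorem V.5:** *Consider a realization of (1) on $\mathcal H\otimes\mathcal K$, with $H$ and $\sum_kL_k^\dagger L_k$ polynomials in $a$, the $b_i$ and their adjoints. Suppose that the jump operators include positive multiples of $a$, of every $b_i$ and of every $N_i$. Then each invariant subspace has the form $\bigoplus_jM_j\otimes|j\rangle$, where each $M_j$ is $\mathcal H$ or some $\ker\pi_j(a)$. The conclusions (a)–(c) of Lemma V.1 hold.*

<u>Proof:</u> We freeze the auxiliary level by a Zeno limit. Let $M$ be invariant, fix $j$, and set $M_j=\{g:g\otimes|j\rangle\in M\}$. Choose a real combination $Z$ of the $N_i$ and the identity that vanishes on $|j\rangle$ and on no other basis vector.

By (2), $Z$ is $G$-bounded with relative bound zero. So for real $u$ the operator $G+iuZ$ generates a contraction semigroup, both on the whole space and on $M$. The contractions $R_u=(1-G-iuZ)^{-1}$ satisfy $R_uM\subset M$, $aR_uM\subset M$ and
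$$\|R_uf\|^2+\tfrac\kappa2\|aR_uf\|^2\le\operatorname{Re}\langle R_uf,f\rangle. \tag{14}$$
These three properties pass to any weak operator limit $R$ of $R_u$ along a sequence $u\to\infty$.

Let $\chi=\phi\otimes|j'\rangle$ with $\phi\in\mathcal D$. Then
$$R_u(1-G-iuZ)\chi=\chi,\qquad R_u^*(1-G^*+iuZ)\chi=\chi .$$
For $j'\ne j$, dividing by $u$ gives $R\chi=R^*\chi=0$. Hence $R=R_j\otimes|j\rangle\langle j|$.

For $j'=j$, put $G_{jj}=\langle j|G_0|j\rangle$, a polynomial in $a,a^\dagger$. The two identities give $R_j(1-G_{jj})\phi=\phi$ for $\phi\in\mathcal D$, and $(1-G_{jj})R_jg=g$ as sequences for $g\in\mathcal H$. So $R_j$ is injective. With (14), this shows that $G_j=1-R_j^{-1}$ satisfies Assumption (G) for the polynomial $G_{jj}$.

We have $R_jM_j\subset M_j$. By analytic continuation, $M_j$ is preserved by all resolvents of $G_j$ in the right half-plane, hence by $e^{tG_j}$. Thus $M_j\cap D(G_j)=R_jM_j$, and $a$ maps this space into $M_j$. Theorem IV.4 gives the form of $M_j$. For $f\in M$ we have $R_jf_j\in M_j\cap D(G_j)=R_jM_j$, so $f_j\in M_j$. This proves the direct sum decomposition.

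Finally, suppose $M_j\ne\{0\}$ and the $i$-th entry of $j$ is positive. Some $\psi\in M\cap D(G)$ has $\psi_j\ne0$, and then $b_i\psi\in M$ has a nonzero component one level lower. By induction, every nonzero invariant subspace has a nonzero component on the auxiliary vacuum. It therefore contains a coherent state tensored with that vacuum. No two such vectors are orthogonal, and Lemma V.1 applies. $\square$

## VI. Conclusion

For one lossy mode with time-independent polynomial Hamiltonian and total jump rate, the uniqueness seen in every truncation survives on the full Fock space, and a steady-state has either full or finite rank. The polynomial assumption is used in two ways. Its band structure and the finiteness theorem (5) bound the index of $a$ on an invariant subspace, and iterated commutators then recover $a^\dagger$ up to finite rank. Neither step needs information on moments.

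The argument relies on there being only finitely many states near each photon number, and this is what confines it to one mode. Dephasing lets Theorem V.5 reduce coupled systems to that case. We do not know whether at most one steady-state exists for every polynomial equation on several modes when each mode is only assumed to lose photons.
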